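# Worst-Case Regret of Nonparametric Gaussian Mixture Thompson Sampling with Plug-in Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of the nonparametric Thompson sampling algorithm of Urteaga and Wiggins, for which a bound of order $\sqrt T$, up to logarithms, has been claimed. The algorithm fits a Gaussian mixture to each arm and samples the component parameters, but replaces the mixture weights by their conditional expectations. We study it on non-contextual bandits, with cluster assignments drawn from their exact posterior and with fixed hyperparameters common to all arms. Let $\nu$ be twice the shape parameter of the inverse-gamma prior. For a Dirichlet process prior and uniformly sub-exponential rewards, the worst-case regret with $|\mathcal A|$ arms has exact order
$$\min\big\{T,\ |\mathcal A|\,T^{1/(1+\nu)}+T^{(1+\nu)/(2+\nu)}\big\}.$$
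For both Dirichlet and Pitman-Yor priors, we also find the exact worst-case exponent when a fixed number of arms are bounded shifts of one finite Gaussian mixture. It depends on the mixture only through the fraction of its variance that lies within components. Two consequences follow. The smallest worst-case exponent that any choice of hyperparameters achieves is $(\sqrt5-1)/2\approx0.618$. For $\nu\ge1$ and an equal mixture of two Gaussians with a common variance, the exponent is $1/2$ exactly when the mixture is unimodal.

## 1 Introduction

A multi-armed bandit (MAB) agent must decide how much evidence against an arm is enough to stop playing it. Thompson [1933] sampling leaves this decision to a posterior distribution, so its performance depends on the reward model. When that model is uncertain, a natural response is to make it flexible enough to fit any reward density.

Urteaga and Wiggins [2022] take this route. Their algorithm, Nonparametric TS, fits a Dirichlet process (DP) or Pitman-Yor (PY) Gaussian mixture to each arm. For the DP they state an asymptotic regret bound $O(|\mathcal A|\sqrt T\log^\kappa T)$, derived from posterior convergence rates. They ask whether it can be tightened, and whether it extends to the PY process.

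We show that, as a guarantee that is uniform over bandits, the bound holds for neither prior, and we find the rates that replace it. The cause is a particular feature of the algorithm: it samples the location of each mixture component, but not its weight. Once the posterior separates the rewards into tight clusters, most of the uncertainty about the mean lies in the weights, and the algorithm ignores it. Exploration is then left to a single heavy-tailed draw from the prior. No tail index makes this draw both large enough to rescue an underestimated arm and small enough to leave bad arms alone.

Throughout, the bandit is non-contextual, assignments are drawn from their exact posterior, and all arms share hyperparameters that do not depend on the horizon. Our contributions are:

1. The worst-case regret of the DP algorithm over uniformly sub-exponential rewards, up to constant factors, for every horizon and number of arms (Theorem 3.2).
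2. The exact worst-case exponent of the DP and PY algorithms when a fixed number of arms are bounded shifts of one finite Gaussian mixture (Theorem 3.3).
3. Two limits on what tuning can achieve:

   (a) the best worst-case exponent over all hyperparameters is the reciprocal of the golden ratio (Corollary 3.4); and

   (b) for an equal mixture of two Gaussians with a common variance, bimodality forces an exponent above $1/2$ under every choice of hyperparameters (Corollary 3.5).

Section 2 reviews related work. Section 3 describes the algorithm and states the results, and Section 4 evaluates the exponents in examples. We conclude in Section 5. The proofs of the lemma and the theorems are in the Appendix.

## 2 Background

### 2.1 Multi-armed bandits and Thompson sampling

**Bandits and regret.** Each arm $a$ in a finite set $\mathcal A$, $|\mathcal A|\ge2$, produces i.i.d. rewards with mean $\mu_a$. An agent that plays $a_t$ at time $t$ has regret
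$$R_T=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}),\qquad \mu^*=\max_a\mu_a .$$
For a constant $B\ge5$, let $\mathcal M_B$ be the class of bandits whose rewards satisfy $\mathbb Ee^{|Y|/B}\le2$ on every arm. Upper confidence bound policies attain regret $\sqrt{|\mathcal A|T}$ on this class, up to logarithms [Bubeck et al., 2013].

**Failures of exploration.** Honda and Takemura [2014] show that the prior on an unknown variance decides whether Gaussian Thompson sampling has logarithmic or polynomial regret. Phan et al. [2019] show that approximate posteriors can cause either too little or too much exploration. Fan and Glynn [2021] prove that understating the reward variance gives optimized policies polynomial regret. Our main lower bound shares their basic mechanism, in which the best arm is unlucky and is then neglected. Here, however, the variance deficit is produced by a posterior that fits the data well, and it competes with a second source of exploration.

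**Thompson sampling with random weights.** Riou and Honda [2020] and Vashishtha and Maillard [2025] place Dirichlet weights directly on the observed rewards. Vashishtha and Maillard [2026] analyze bounded-memory versions. They quantify the cost of a Gaussian base measure, and prove a polynomial lower bound for a variant with a vanishing prior weight. These algorithms have no latent clusters, and the results do not cover Nonparametric TS.

**The claimed bound.** The proof of Urteaga and Wiggins [2022] bounds total variation distances between posteriors of the arm means by $t^{-1/2}$, up to logarithms. One of these distances compares a point mass with a continuous law, and so equals one. The proof also uses the total number of rounds where per-arm counts are needed. A later revision of their paper keeps the algorithm but no longer lists the bound among its contributions.

### 2.2 Bayesian nonparametric mixture models

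**The model.** Fix a discount $d\in[0,1)$ and a concentration $\gamma>-d$. The PY process gives a partition of $n$ observations into blocks of sizes $n_1,\dots,n_K$ the probability
$$\frac{\prod_{j=1}^{K-1}(\gamma+jd)}{(\gamma+1)_{n-1}}\prod_{k=1}^K(1-d)_{n_k-1},\tag{1}$$
where $(x)_m$ is the rising factorial. The DP is the case $d=0$. Each block receives an independent atom $\theta=(w,\sigma)$ from the base measure
$$G_0:\qquad \sigma^2\sim\Gamma^{-1}(\alpha_0,\beta_0),\qquad w\mid\sigma\sim\mathcal N(0,\sigma^2/\lambda),$$
where $\alpha_0,\beta_0,\lambda>0$. The observations in the block are independent, with the $\mathcal N(w,\sigma^2)$ density $\phi_\theta$. We measure rewards from the prior mean, which is therefore zero. Under $G_0$, the location $w$ is a scaled Student variable with
$$\nu=2\alpha_0$$
degrees of freedom.

**Densities and partitions.** Convergence of the density [Ghosal and van der Vaart, 2001] does not settle how the posterior clusters the data. The number of clusters is inconsistent [Miller and Harrison, 2014]. Moreover, a Gaussian is itself a mixture of narrower Gaussians, so the density does not determine the within-component variance. For recent work on recovering mixing measures, see Ascolani [2026], Bariletto et al. [2026] and Nguyen and Nguyen [2026]. We need bounds on the partition that fail with superpolynomially small probability, and we prove them in Appendix B.

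## 3 Bayesian nonparametric Thompson sampling in the worst case

### 3.1 The algorithm and its per-arm scores

The *state* of an arm consists of its rewards $y_1,\dots,y_n$ and a partition of them. Whenever the arm is played, the partition is redrawn from its posterior. This is the distribution targeted by the Gibbs sampler of Urteaga and Wiggins [2022].

In every round, and independently for each arm, Nonparametric TS draws a location $w_k$ from the posterior of each block, and a further location $w_0$ from $G_0$. It plays the arm with the largest *score*
$$\tilde\mu=\sum_{k=1}^K\frac{n_k-d}{n+\gamma}\,w_k+\frac{\gamma+Kd}{n+\gamma}\,w_0 .\tag{2}$$
An unplayed arm has score $w_0$. This is their Algorithm 1, with their Equations (27) and (30) and the constant context $x_t=1$.

**Decomposition of the score.** Let block $k$ have sample mean $\bar y_k$ and sum of squared deviations $W_k$, and put $W=\sum_kW_k$. The conjugate updates are
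$$U_k=\frac{n_k\bar y_k}{n_k+\lambda},\qquad 2\beta_k=2\beta_0+W_k+\frac{\lambda n_k}{n_k+\lambda}\bar y_k^2 .$$
For an arm with mean $\mu$ and $n\ge1$, write $S_n=\sum_{i\le n}(y_i-\mu)$. Then
$$(n+\gamma)(\tilde\mu-\mu)=X-D_n,\qquad D_n=-S_n+(\lambda+d)\sum_{k=1}^KU_k+\gamma\mu,\qquad X=\sum_{k=0}^Ks_k\tau_k .\tag{3}$$
Given the state, the $\tau_k$ are independent Student variables, with $\nu$ degrees of freedom for $k=0$ and $\nu+n_k$ otherwise. Their scales are given by
$$s_0^2=\frac{2\beta_0(\gamma+Kd)^2}{\lambda\nu},\qquad s_k^2=\frac{2\beta_k(n_k-d)^2}{(n_k+\lambda)(n_k+\nu)} .$$
Thus $D_n$ is the deficit that the symmetric perturbation $X$ must overcome for the score to be optimistic. We write $P_n$ for probability given the state after $n$ plays.

**Lemma 3.1.** *For every state with $n\ge1$ and every $x\ge0$,*
$$P_n(X>x)\ge c(1+x)^{-\nu}.\tag{4}$$
*Fix $\eta\in(0,1)$. If $n$ is large enough, $K\le n^{2/5}$ and $\max_i|y_i|\le\log^2n$, then*
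$$P_n(X\ge x)\le C\Big(\frac{1+Kd}{x}\Big)^{\nu}+\exp\Big(-\frac{(1-\eta)x^2}{2(W+\sqrt n)}\Big),\qquad \sqrt n\le x\le n^2 .\tag{5}$$
*If in addition $W\ge n^{3/4}$, then*
$$P_n(X>x)\ge c\exp\Big(-\frac{(1+\eta)x^2}{2W}\Big),\qquad x\ge0 .\tag{6}$$
*The positive constants and the threshold on $n$ depend only on $\eta$ and the hyperparameters.*

The perturbation therefore behaves like a Gaussian of variance $W$ plus one Student variable. Variance between the clusters does not appear in it.

### 3.2 Analysis of the worst-case regret

**Regret with a Dirichlet process prior.** Our first result has matching bounds, with no logarithmic factors.

**Theorem 3.2.** *Let $d=0$. For all $T\ge1$ and $|\mathcal A|\ge2$, the algorithm of Section 3.1 satisfies*
$$\sup_{\mathcal M_B}R_T\ \asymp\ \min\Big\{T,\ |\mathcal A|\,T^{\frac1{1+\nu}}+T^{\frac{1+\nu}{2+\nu}}\Big\},$$
*with constants that depend only on $B$ and the hyperparameters. The lower bound is attained by rewards that take at most two values per arm.*

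The proof, in Appendix C, makes the following picture precise. The prior draw raises the score of an arm with $n$ plays by a constant with probability about $n^{-\nu}$. A bad arm therefore collects $T^{1/(1+\nu)}$ plays.

The same draw raises the score by $n^{-1/2}$ with probability about $n^{-\nu/2}$. If the clusters are tight, an arm underestimated by a few standard errors needs $n^{1+\nu/2}$ rounds to double its sample. A gap of $T^{-1/(2+\nu)}$ can therefore go undetected for the whole horizon.

**Regret for Gaussian mixture rewards.** The failure persists when the rewards have exactly the form that the model assumes. Let $F=\sum_{j=1}^J\pi_j\mathcal N(w_j^*,\sigma_j^{*2})$ have mean zero, distinct components, and positive weights and variances. Define
$$\bar\sigma^2=\sum_j\pi_j\sigma_j^{*2},\qquad v=\operatorname{Var}(F),\qquad \rho=\bar\sigma^2/v\in(0,1].$$
Let $\mathcal M(F)$ be the class of bandits in which arm $a$ pays $\mu_a\in[-1,1]$ plus noise with law $F$.

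**Theorem 3.3.** *Fix $F$, $|\mathcal A|\ge2$ and any hyperparameters, with $d\in[0,1)$. The algorithm of Section 3.1 satisfies*
$$\lim_{T\to\infty}\frac{\log\sup_{\mathcal M(F)}R_T}{\log T}=\max\Big\{\frac12,\ \frac1{1+\nu},\ \frac{1+\nu(1-\rho)}{2+\nu}\Big\}.$$

The Gaussian part of $X$ now helps. To trap the best arm, its deficit must be about $(\nu\bar\sigma^2n\log n)^{1/2}$, which has probability about $n^{-\nu\rho/2}$. This accounts for the term $-\nu\rho$ in the exponent.

**The limits of tuning.** The two effects of the prior draw pull $\nu$ in opposite directions.

**Corollary 3.4.** *For fixed $|\mathcal A|\ge2$ and every choice of DP or PY hyperparameters,*
$$\liminf_{T\to\infty}\frac{\log\sup_{\mathcal M_B}R_T}{\log T}\ \ge\ \frac{\sqrt5-1}2 ,$$
*even if the supremum is restricted to two-component Gaussian mixtures. For $d=0$ and $\alpha_0=(\sqrt5-1)/4$, we have $\sup_{\mathcal M_B}R_T\asymp T^{(\sqrt5-1)/2}$.*

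*Proof.* Take $F=\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$ with $\sigma\le1$. Then $\mathcal M(F)\subset\mathcal M_5\subset\mathcal M_B$. Letting $\sigma\to0$ in Theorem 3.3 bounds the exponent below by $\max\{\frac1{1+\nu},\frac{1+\nu}{2+\nu}\}$. This is smallest when $(1+\nu)^2=2+\nu$, that is, when $1+\nu$ is the golden ratio. Theorem 3.2 gives the last claim. ∎

**Corollary 3.5.** *Fix $|\mathcal A|\ge2$ and let $F=\frac12\mathcal N(-m,\sigma^2)+\frac12\mathcal N(m,\sigma^2)$, with $m,\sigma>0$. If $F$ is bimodal, the exponent in Theorem 3.3 exceeds $1/2$ for every choice of hyperparameters. If $F$ is unimodal and $\alpha_0\ge1/2$, it equals $1/2$.*

*Proof.* For every $\nu$, the third term in Theorem 3.3 exceeds $1/2$ exactly when $\rho<1/2$, that is, when $m>\sigma$. The critical points of the density solve $y=m\tanh(my/\sigma^2)$, which has nonzero solutions exactly when $m>\sigma$. ∎

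**Fixed bandits.** In our main lower bound the gap shrinks with $T$, as it does in minimax lower bounds. It therefore does not contradict a bound whose constant may depend on the gaps. For $\alpha_0<1/2$, even that weaker reading of the claimed bound fails: Lemma C.3 gives $R_T\ge T^{1/(1+\nu)-o(1)}$ on every fixed bandit in $\mathcal M_B$ with a unique best arm.

## 4 Evaluation of the exponents

Table 1 evaluates the theorems; no simulation is involved. The two middle rows use, after centering, the reward laws of Scenario A of Urteaga and Wiggins [2022] at the context $(1,1)$. The values $\alpha_0=1$ and $\alpha_0=6$ are those of their linear Gaussian and neural linear baselines.

**Table 1:** Exponent of $T$ in the worst-case regret.

| Noise law or class | $\rho$ | $\alpha_0=\frac{\sqrt5-1}4$ | $\alpha_0=\frac12$ | $\alpha_0=1$ | $\alpha_0=6$ |
|---|---|---|---|---|---|
| Gaussian, or a finite scale mixture | 1 | 0.618 | 0.500 | 0.500 | 0.500 |
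| $0.5\,\mathcal N(2,1)+0.5\,\mathcal N(4,1)$ | 0.500 | 0.618 | 0.500 | 0.500 | 0.500 |
| $0.3\,\mathcal N(0,1)+0.7\,\mathcal N(6,1)$ | 0.117 | 0.618 | 0.628 | 0.692 | 0.828 |
| All of $\mathcal M_B$, with $d=0$ | – | 0.618 | 0.667 | 0.750 | 0.929 |

The concentration $\gamma$ affects none of these exponents, and the discount $d$ does not affect the first three rows. Outliers that come from a scale mixture cost nothing in the exponent, whereas separated modes do.

## 5 Conclusion

We have determined the worst-case regret of Nonparametric TS with a DP prior, and its exact exponent on shifts of a finite Gaussian mixture with a DP or PY prior. Accurate density estimation does not deliver square-root regret here. A posterior that identifies the components also removes the between-component variance from the score, and the prior draw cannot make up for it.

The analysis assumes exact assignment draws and fixed hyperparameters common to all arms. It does not cover a Gibbs sampler stopped after a few sweeps, or tuning that depends on the horizon. Upper bounds with contexts, and for the PY prior on all of $\mathcal M_B$, are also outside its scope.

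## A Tails of the per-arm score

We first fix the conventions used in all the proofs.

- *Setting I* is that of Theorem 3.2. *Setting II* is that of Theorem 3.3, with $B$ chosen so that $\mathcal M(F)\subset\mathcal M_B$. In both, $|\mu_a|\le B$.
- Positive constants $c,C$ may change from line to line. They may depend on the hyperparameters, $B$, $F$, and fixed auxiliary parameters such as $\eta$ and $r$. They do not depend on $n$, $T$, $|\mathcal A|$, $\epsilon$, or the bandit within its class.
- A sequence of events is *negligible* if its probability is $O(n^{-r})$ for every $r$, uniformly over the class.

**Proof of Lemma 3.1.** We have $s_0\ge c$, and $X-s_0\tau_0$ is symmetric and independent of $\tau_0$. Hence $P_n(X>x)\ge\frac12P_n(s_0\tau_0>x)$, which gives (4).

Put $\eta'=\eta/5$ and $\delta=1/(10\nu+10)$. Call a block *small* if $n_k\le n^\delta$, and *large* otherwise. Every block has $s_k^2\le2\beta_k\le W_k+C\log^4n$.

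*Small blocks.* These have $s_k\le Cn^{\delta/2}\log^2n$. Their sums $\sum s_k$ and $\sum s_k^{\nu+1}$ are therefore both at most $n^{0.46}$, which is at most $x^{0.92}$ when $x\ge\sqrt n$. Each of their $\tau_k$ has at least $\nu+1$ degrees of freedom, so $\mathbb E|\tau_k|\le C$ and $\mathbb P(|\tau_k|>u)\le Cu^{-\nu-1}$.

For independent $\xi_k\ge0$, truncation at $u/r$ and Chernoff's bound give
$$\mathbb P\Big(\sum_k\xi_k\ge u\Big)\le\sum_k\mathbb P(\xi_k>u/r)+\Big(\frac{e\sum_k\mathbb E\xi_k}{u}\Big)^r .$$
Take $\xi_k=s_k|\tau_k|$, $u=\eta'x$ and $r=13\nu+1$. The small blocks then contribute $\eta'x$ or more to $X$ with probability at most $Cx^{-\nu}$. Also, $P_n(s_0\tau_0\ge\eta'x)\le C((1+Kd)/x)^\nu$.

*Large blocks.* Write $\tau_k$ as a standard Gaussian divided by $\sqrt{Q_k}$, where $Q_k$ is an independent chi-squared variable scaled to have mean one. All large blocks have $|Q_k-1|\le\eta'$, except with probability $2ne^{-cn^\delta}\le n^{-2\nu}$. Given such $Q_k$, their total contribution is a centered Gaussian of variance at most $(W+\sqrt n)/(1-\eta')$. Bounding its tail at $(1-2\eta')x$ proves (5).

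For (6), the small blocks account for at most $Kn^\delta\log^4n=o(W)$ of $W$. Large blocks have $s_k^2\ge(1-o(1))W_k$, so the same conditional variance is at least $W/(1+2\eta')$. A standard Gaussian exceeds $u\ge0$ with probability at least $ce^{-(1+\eta')u^2/2}$. The rest of $X$ is independent and symmetric, and (6) follows. ∎

## B The posterior over partitions

Let $Z=Z(y_1,\dots,y_n)$ be the marginal density of the data under the model.

### B.1 The number of clusters under a Dirichlet process

The next proof uses Carathéodory's theorem to sparsify a mixture, as in Ghosal and van der Vaart [2001].

**Lemma B.1.** *Let $d=0$ and let $n$ be large. For any data with $\max_i|y_i|\le\log^2n$, the posterior probability of $K>n^{2/5}$ is at most $2e^{-n^{2/5}}$.*

*Proof.* For atoms $\theta_1,\dots,\theta_k$, define
$$\Lambda(\theta_1,\dots,\theta_k)=\max_p\prod_{i=1}^n\sum_{j=1}^kp_j\phi_{\theta_j}(y_i),$$
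where $p$ ranges over probability vectors. Let $\Lambda_k$ be its mean for i.i.d. atoms from $G_0$.

*Step 1: comparison with $\Lambda_k$.* By (1), partitions with $k$ blocks contribute
$$Z_k=\frac{\gamma^k}{k!\,(\gamma)_n}\sum_z\prod_{j=1}^k(n_j-1)!\ \mathbb E\prod_i\phi_{\theta_{z_i}}(y_i)$$
to $Z$, where $z$ ranges over maps from $\{1,\dots,n\}$ onto $\{1,\dots,k\}$. For $1\le m\le n$ and large $n$, we have $(m-1)!\le2\int_{1/2}^{2n}u^me^{-u}\,du/u$.

Substitute this bound and extend the sum to all maps $z$. With $s=\sum_ju_j$, the integrand against $\prod_jdu_j/u_j$ becomes
$$e^{-s}\prod_i\sum_ju_j\phi_{\theta_j}(y_i)\le e^{-s}s^n\Lambda\le n!\,\Lambda .$$
Hence
$$Z_k\le\frac{n!}{(\gamma)_n}\,\frac{(2\gamma\log4n)^k}{k!}\,\Lambda_k .\tag{7}$$

Conversely, let $q\le n$ and expand the product in $\Lambda(\theta_1,\dots,\theta_q)$. Multinomial probabilities are at most one, so $\prod_jp_j^{n_j}\le\prod_jn_j!/n!$. Each partition arises from at most $q^q$ maps, and $\prod_jn_j!\le n^q\prod_{j:n_j\ge1}(n_j-1)!$. For $n\ge1/\gamma$, this gives
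$$\Lambda_q\le\frac{(\gamma)_n}{n!}\,n^{3q}Z .\tag{8}$$

*Step 2: sparsification.* Put $R=\log^2n$, $b=n^{-1/3}$, $q_0=\lceil n^{0.35}\rceil$ and $q=2q_0+1$. We claim that
$$\Lambda_k\le3n\,2^k\Lambda_q\qquad(q\le k\le n).\tag{9}$$
Call an atom *narrow* if $\sigma<b$. Call it *flat* if $|w|\le R\le\sigma\le2R$. An atom is flat with probability at least $cR^{-\nu}\ge1/n$, and its density is then at least $2n^{-2}$ on $[-R,R]$. In particular, $\Lambda_q\ge n^{-2n-1}$.

If $\theta$ is not narrow, then $|\phi_\theta|\le1/b$ on the complex strip of half-width $b$. Divide $[-R,R]$ into $\lceil2R/b\rceil$ equal intervals. By Cauchy's estimates, the Taylor polynomial of degree $\lceil4\log_2n\rceil$ at each midpoint approximates $\phi_\theta$ within $n^{-3}$ on its interval. These piecewise polynomials lie in a space of dimension $O(n^{1/3}\log^3n)<q_0$. By Carathéodory's theorem, any mixture of such atoms is within $2n^{-3}$, on $[-R,R]$, of a mixture of at most $q_0$ of them.

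Suppose that at most $q_0$ of $\theta_1,\dots,\theta_k$ are narrow, and that an additional independent atom $\theta_0$ is flat. On $[-R,R]$, every mixture of $\theta_1,\dots,\theta_k$ is then at most $f'+\phi_{\theta_0}/n$, where $f'$ is a mixture of $2q_0$ of them. Therefore
$$\Lambda(\theta_1,\dots,\theta_k)\le(1+1/n)^n\sum_{|I|=2q_0}\Lambda(\theta_0,\theta_I).$$
Taking expectations, the case of at most $q_0$ narrow atoms contributes at most $en2^k\Lambda_q$ to $\Lambda_k$.

More than $q_0$ atoms are narrow with probability at most $2^k\exp(-cq_0n^{2/3})\le\exp(-cn^{1.01})$. Also, $\mathbb E\Lambda^2\le k\,\mathbb E\sigma^{-2n}\le e^{Cn\log n}$. By Cauchy-Schwarz, this case contributes $o(n^{-2n-1})$. This proves (9).

Combining (7), (8) and (9), for $k>n^{2/5}$ we obtain
$$\frac{Z_k}{Z}\le\frac{3n^{3q+1}(4\gamma\log4n)^k}{k!}\le e^{-k}.$$
Summing over $k$ completes the proof. ∎

### B.2 Two-valued rewards

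**Lemma B.2.** *Let $d=0$, $n\ge2$ and $|\Delta|\le1$. If every $y_i$ lies in $\{\Delta-1,\Delta+1\}$, then $W\le Cn/\log n$ with posterior probability at least $1-e^{-n}$.*

*Proof.* The marginal likelihood of block $k$ is
$$(2\pi)^{-n_k/2}\Big(\frac{\lambda}{\lambda+n_k}\Big)^{1/2}\frac{\beta_0^{\alpha_0}\,\Gamma(\alpha_0+n_k/2)}{\Gamma(\alpha_0)\,\beta_k^{\alpha_0+n_k/2}} .$$
Since $\beta_0\le\beta_k\le Cn_k$, this is within a factor $C^{n_k}$ of $(n_k/\beta_k)^{n_k/2}$. The partition by value has at most two blocks, bounded $\beta_k$, and prior probability at least $C^{-n}$. Hence $Z\ge C^{-n}n^{n/2}$.

For any partition, let $u$ be the total size of the blocks with $W_k>n_k/\sqrt n$. These blocks have $n_k/\beta_k\le2\sqrt n$, and the others have $n_k/\beta_k\le n/\beta_0$. The likelihood of the partition is thus at most $C^nn^{n/2-u/4}$. For a large constant $C'$, the event $u>C'n/\log n$ therefore has posterior probability at most $e^{-n}$. Finally, $W_k\le n_k$ gives $W\le u+\sqrt n$. ∎

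### B.3 Finite Gaussian mixture rewards

We transfer negligible events from the prior to the posterior, in the manner of Barron et al. [1999]. We then count dimensions, in the spirit of Rousseau and Mengersen [2011].

**Lemma B.3.** *In Setting II, the event $K>\log^{2\nu+2}n$ is negligible. So is the event $|W-\bar\sigma^2n|>\eta n$, for each fixed $\eta>0$.*

*Proof.* Let $\mathbb Q$ be the joint law of the partition, atoms and data under the Bayesian model. Under $\mathbb P$, draw the data from the arm's true density $f$, and draw the partition and atoms from the posterior. Then $d\mathbb P/d\mathbb Q=\prod_if(y_i)/Z$.

*Step 1: change of measure.* Suppose that $\max_i|y_i|\le\log^2n$, which fails with negligible $\mathbb P$-probability. Expand $\prod_if(y_i)$ over assignments of the observations to the $J$ true components. By (1), the partition induced by an assignment has prior probability at least
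$$n^{-C}\prod_jn_j!/n!\ \ge\ n^{-C}\prod_j\pi_j^{n_j}.$$
Moving a true atom by at most $n^{-2}$ changes the log-likelihood of its block by $O(n^{-1}\log^4n)$. The ball of that radius has $G_0$-mass at least $cn^{-4}$. Each partition arises from at most $J^J$ assignments. Hence
$$Z\ge n^{-C}\prod_if(y_i).$$
An event is therefore $\mathbb P$-negligible whenever its intersection with $\{\max_i|y_i|\le\log^2n\}$ is $\mathbb Q$-negligible.

Put $k_n=\log^{2\nu+2}n$. Under $\mathbb Q$, given the partition, the first observations of the blocks are independent scaled Student variables with $\nu$ degrees of freedom. Thus
$$\mathbb Q\big(K>k_n,\ \max_i|y_i|\le\log^2n\big)\le(1-c\log^{-2\nu}n)^{k_n}\le e^{-c\log^2n},$$
which proves the first claim.

*Step 2: characteristic functions.* Let
$$G_n=\sum_k\frac{n_k}n\,\delta_{(w_k-\mu,\sigma_k)},\qquad G^*=\sum_j\pi_j\,\delta_{(w_j^*,\sigma_j^*)} .$$
For $\theta$ in $\Theta=\mathbb R\times[0,\infty)$, put $\Phi_\theta(t)=e^{\mathrm itw-t^2\sigma^2/2}$ and $\Phi_G=\int\Phi_\theta\,dG$. Let $\|\cdot\|$ be the norm of $L^2[0,1]$.

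Consider the empirical characteristic function of the $y_i-\mu$. For independent observations, its expected distance from its mean is at most $n^{-1/2}$. By the bounded differences inequality, the distance exceeds $n^{-1/3}$ with negligible probability. The mean is $\Phi_{G^*}$ under $\mathbb P$. It is $\Phi_{G_n}$ under $\mathbb Q$, given the partition and atoms. By Step 1, outside a $\mathbb P$-negligible event,
$$\|\Phi_{G_n}-\Phi_{G^*}\|\le2n^{-1/3}.\tag{10}$$

The functions $\Phi_\theta$, for distinct $\theta\in\Theta$, are linearly independent on $[0,1]$; compare Teicher [1963]. Indeed, a nontrivial relation extends to $\mathbb R$ by analyticity. Multiply it by $e^{t^2\sigma^2/2}$, for the smallest $\sigma$ that appears. A nonzero trigonometric sum would then tend to zero at infinity, which is impossible.

*Step 3: other representations need many atoms.* Fix a bounded continuous function $\psi$ on $\Theta$, a number $\eta>0$ and an integer $r\ge2$. We claim that there is $c_1>0$ with the following property. Suppose that a probability measure $G$ satisfies
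$$\|\Phi_G-\Phi_{G^*}\|\le c_1\qquad\text{and}\qquad\Big|\int\psi\,d(G-G^*)\Big|\ge\eta .$$
Then $G$ gives mass at least $c_1$ to each of $r$ subsets of $\{|\theta|\le1/c_1\}$ that are pairwise at distance at least $c_1$.

If not, take counterexamples $G^{(l)}$ for $c_1=1/l$. Their Gaussian mixtures are tight, by the inequality $\mathbb P(|Y|>2/u)\le\frac2u\int_0^u(1-\operatorname{Re}\mathbb Ee^{\mathrm itY})\,dt$. So are the $G^{(l)}$, because $\mathcal N(w,\sigma^2)$ has mass at least $0.3$ outside $[-L,L]$ when $\max(|w|,\sigma)>L$.

A subsequential limit $G$ has $\Phi_G=\Phi_{G^*}$ on $[0,1]$, and $G\ne G^*$. By linear independence, its support is infinite. Small open balls around $r$ of its support points then have $G^{(l)}$-mass bounded below along the subsequence, which is a contradiction.

*Step 4: such representations are improbable.* Suppose that $K\le k_n$, that (10) holds, and that $|\int\psi\,d(G_n-G^*)|\ge\eta$. For large $n$, Step 3 gives $r$ atoms of $G_n$ that are $c_1$-separated, are bounded by $1/c_1$, and have weights at least $c_1/k_n$.

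Fix the partition, the indices of these $r$ atoms, their scales, and all the other atoms. Let $w,w'\in\mathbb R^r$ be two vectors of their locations for which (10), the separation and the bound all hold. By linear independence and compactness,
$$\Big\|\sum_{j=1}^ra_j\,\partial_w\Phi_{\theta_j}\Big\|\ge c_2\sum_{j=1}^r|a_j|$$
for all $a\in\mathbb R^r$, uniformly over separated bounded tuples. Since $\|\partial_w^2\Phi_\theta\|\le1$, Taylor's formula and (10) give
$$4n^{-1/3}\ge\sum_{j=1}^r\frac{n_j}n\,|w_j-w_j'|\Big(c_2-\frac{|w_j-w_j'|}2\Big).$$
Within any cube of side $c_2$, the admissible locations therefore form a set of diameter at most $Ck_nn^{-1/3}$. A bounded number of cubes suffices, so their total volume is at most $C(k_nn^{-1/3})^r$.

The density of $G_0$ in $(w,\sigma)$ is bounded. Integrate over the $r$ scales in $[0,1/c_1]$, and sum over at most $k_n^r$ choices of indices. The event under consideration has $\mathbb Q$-probability at most $C(k_n^2n^{-1/3})^r$. Since $r$ is arbitrary, Steps 1 and 2 show that
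$$\Big\{\Big|\int\psi\,d(G_n-G^*)\Big|\ge\eta\Big\}\quad\text{is }\mathbb P\text{-negligible}.\tag{11}$$

*Step 5: the within-cluster variance.* Choose a continuous, compactly supported function $\omega:[0,\infty)\to[0,1]$ that equals one at every $\sigma_j^*$. Under $\mathbb Q$, given the partition and atoms, the $W_k/\sigma_k^2$ are independent $\chi^2_{n_k-1}$ variables. By Bernstein's inequality, Step 1 and (11),
$$\Big|\sum_k\omega(\sigma_k)W_k-\bar\sigma^2n\Big|\le\eta n$$
outside a $\mathbb P$-negligible event. Each $W_k$ is at most the sum of $y_i^2$ over its block. Cauchy-Schwarz and (11) therefore give
$$\sum_k(1-\omega(\sigma_k))W_k\le\Big(n\int(1-\omega)\,dG_n\Big)^{1/2}\Big(\sum_iy_i^4\Big)^{1/2}\le\eta n$$
outside a negligible event. Here we used that $\sum_iy_i^4>Cn$ is negligible, by Rosenthal's inequality. Since $\eta$ is arbitrary, the second claim follows. ∎

## C Regret bounds

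### C.1 Typical states and a regret decomposition

Generate in advance, independently for each arm, the sequence of its states after $0,1,2,\dots$ plays. We call this sequence the arm's *tape*. The scores use fresh randomness in each round.

Put $g_n=1$ in Setting I and $g_n=\log^{2\nu+2}(n+3)$ in Setting II. For large constants $n_0$ and $C_0$, call a state *typical* if $n\ge n_0$,
$$\max_i|y_i|\le\log^2n,\qquad \sum_iy_i^4\le C_0n,\qquad |S_n|\le\sqrt n\log n,\qquad K\le n^{2/5}.$$
In Setting II we also require $K\le g_n$ and $|W/n-\bar\sigma^2|\le\zeta_n$. Here $\zeta_n\to0$ slowly enough that failure remains negligible, which Lemma B.3 permits by a diagonal argument.

Atypical states are negligible, by Lemmas B.1 and B.3 and the inequalities of Bernstein and Rosenthal. A typical state has
$$W\le Cn,\qquad 1+Kd\le2g_n,\qquad |D_n+S_n|\le n^{0.45}.$$

Let $T\ge2$ and $0<\epsilon\le2B$. For a typical state with $n<T$, (5) gives
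$$P_n(X\ge n\epsilon/4)\le C\Big(\frac{g_T}{n\epsilon}\Big)^\nu+Ce^{-cn\epsilon^2}.\tag{12}$$
When $n\epsilon^2<16$, where (5) does not apply, this holds by enlarging $C$.

We also have $\mathbb E[(1+|D_n|)^q;\text{typical}]\le C_qn^{q/2}$ for every $q>0$. For each fixed $s\ge0$, Markov's inequality then gives
$$\sum_n\mathbb E\big[(1+|D_n|)^s;\ \text{typical},\ |D_n|>n\epsilon/4\big]\le C\sum_{n\ge1}n^{s/2}\min\{1,(n\epsilon^2)^{-s/2-2}\}\le C\epsilon^{-2-s}.\tag{13}$$

For an arm with mean $\mu$, let $p_n=P_n(\tilde\mu>\mu-\epsilon)$. Define
$$H(\epsilon)=\sum_{n<T}\Big(\frac1{p_n}-1\Big),\qquad \Sigma(\epsilon)=\sum_{n<T}\frac{\mathbf 1\{\text{typical},\ D_n>n\epsilon/4\}}{p_n},$$
$$\Psi(\epsilon)=\epsilon^{-2}+T^{\frac1{1+\nu}}(g_T/\epsilon)^{\frac\nu{1+\nu}} .$$
The use of the waiting times $1/p_n-1$ follows Agrawal and Goyal [2013] and Honda and Takemura [2014].

**Lemma C.1.** *In both settings, the following hold for every arm.*

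1. *Given the tapes, the expected number of rounds $t\le T$ in which all scores are at most $\mu-\epsilon$ is at most $H(\epsilon)$.*
2. *$H(\epsilon)\le\Sigma(\epsilon)+C\Psi(\epsilon)+H_0$, where $H_0\ge0$ and $\mathbb EH_0\le C$.*
3. *The expected number of rounds $t\le T$ in which the arm is played with a score of at least $\mu+\epsilon$ is at most $C(\Psi(\epsilon)+\epsilon^{-2}\log T)$.*

*Proof.* (1) Consider the rounds in which the arm has $n$ plays and all other scores are at most $\mu-\epsilon$. In each of them, its own score exceeds $\mu-\epsilon$ with probability $p_n$, and it is then played. The expected number of failures before this happens is at most $1/p_n-1$.

(2) Set $D_0=0$. By (4), and directly for $n=0$, we have $1/p_n\le C(1+|D_n|)^\nu$. Let $H_0$ be the sum of these bounds over atypical states. Since $|D_n|\le C(n+\sum_i|y_i|)$, Cauchy-Schwarz and negligibility give $\mathbb EH_0\le C$.

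For a typical state with $D_n\le n\epsilon/4$, (3) and $n+\gamma\ge n/2$ give
$$1-p_n\le P_n(X\ge n\epsilon/4)\le\tfrac12 .$$
Thus $1/p_n-1\le2P_n(X\ge n\epsilon/4)$. Sum over $n<T$, using (12) and $\min\{1,u^\nu\}\le u^{\nu/(1+\nu)}$. The result is at most $C\Psi(\epsilon)$. The remaining states are counted in $\Sigma(\epsilon)$.

(3) Each state accounts for at most one play. By negligibility and (13) with $s=0$, the states that are atypical or have $|D_n|>n\epsilon/4$ contribute at most $C\epsilon^{-2}$. Let $n_*=\Psi(\epsilon)+C_1\epsilon^{-2}\log T$, with $C_1$ large. States with $n<n_*$ contribute at most $n_*+1$.

In any other state, a score of at least $\mu+\epsilon$ requires $X\ge n\epsilon/4$. By (12), these states contribute at most $CT(g_T/(n_*\epsilon))^\nu+C\le C\Psi(\epsilon)$ over the $T$ rounds. ∎

Gaps are at most $2B$. For $0<\epsilon_0\le1$, we therefore have
$$\mu^*-\mu_{a_t}\le2\epsilon_0+\int_{\epsilon_0}^{2B}\big(\mathbf 1\{\tilde\mu_{a_t}\le\mu^*-\epsilon\}+\mathbf 1\{\tilde\mu_{a_t}\ge\mu_{a_t}+\epsilon\}\big)\,d\epsilon .$$
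Apply parts 1 and 2 to a best arm, and part 3 to every arm. This gives
$$R_T\le2T\epsilon_0+C|\mathcal A|\Big(\frac{\log T}{\epsilon_0}+g_TT^{\frac1{1+\nu}}\Big)+\int_{\epsilon_0}^{2B}\mathbb E\min\{T,\Sigma(\epsilon)\}\,d\epsilon,\tag{14}$$
where $\Sigma$ refers to the best arm.

### C.2 Upper bounds

**Proof of the upper bound in Theorem 3.2.** By (4) and (13) with $s=\nu$, we have $\mathbb E\Sigma(\epsilon)\le C\epsilon^{-2-\nu}$. Take $\epsilon_0=T^{-1/(2+\nu)}$ in (14). The first and last terms are $O(T^{(1+\nu)/(2+\nu)})$, and the middle term is $O(|\mathcal A|T^{1/(1+\nu)})$. The bound $R_T\le2BT$ always holds. ∎

For mixtures, we need a fractional moment in place of the mean.

**Lemma C.2.** *In Setting II, $\mathbb E\,\Sigma(\epsilon)^r\le C\epsilon^{-2r}$ for each fixed $r\in(0,\rho)$.*

*Proof.* Choose $\eta\in(0,1)$ with $r(1+\eta)^3<\rho$. Divide the counts into intervals $[L,(1+\eta)L)$, with $L=(1+\eta)^j$ and $j\ge0$. Let $M_L$ be the largest value of $(D_n)_+/\sqrt{vL}$ over typical states in the interval, or zero if there are none. Then $M_L\le C\log L$.

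If $M_L\ge z>0$, then $-S_n\ge z\sqrt{vL}-(2L)^{0.45}$ for some $n\le(1+\eta)L$. Apply Doob's inequality to $e^{-uS_n}$, with $u=z/((1+\eta)\sqrt{vL})$. We have $\log\mathbb Ee^{-uS_1}=vu^2/2+O(u^3)$, and only $z\le C\log L$ needs to be considered. Hence
$$\mathbb P(M_L\ge z)\le C\exp\Big(-\frac{z^2}{2(1+\eta)}\Big).$$

By (6) and $W=(1+o(1))\bar\sigma^2n$, each typical state in the interval has
$$\frac1{p_n}\le C\exp\Big(\frac{(1+\eta)^2M_L^2}{2\rho}\Big).$$
For bounded $L$ this follows from (4) instead. The interval contributes to $\Sigma(\epsilon)$ only if $M_L\ge\epsilon\sqrt{L/(16v)}$. By subadditivity of $x\mapsto x^r$ and the choice of $\eta$,
$$\mathbb E\,\Sigma(\epsilon)^r\le C\sum_LL^re^{-c\epsilon^2L}\le C\epsilon^{-2r}.\qquad∎$$

**Proof of the upper bound in Theorem 3.3.** Each term of $\Sigma(\epsilon)$ has $n\epsilon/4<D_n\le2\sqrt n\log T$. Hence $n\le64\epsilon^{-2}\log^2T$, and (4) gives $\Sigma(\epsilon)\le C(\epsilon^{-1}\log^2T)^{2+\nu}$. By Lemma C.2,
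$$\epsilon\,\mathbb E\min\{T,\Sigma(\epsilon)\}\le C(\log T)^C\,\min\{T,\epsilon^{-2-\nu}\}^{1-r}\,\epsilon^{1-2r}.$$
The right side is a power of $\epsilon$ on each side of $\epsilon_1=T^{-1/(2+\nu)}$, and it decreases beyond $\epsilon_1$. On $[T^{-1/2},2B]$, it is therefore largest at $T^{-1/2}$ or at $\epsilon_1$. Up to logarithms, its values there are $T^{1/2}$ and $T^{(1+\nu(1-r))/(2+\nu)}$. Take $\epsilon_0=T^{-1/2}$ in (14), and then let $r\uparrow\rho$. ∎

### C.3 Lower bounds

The first lemma measures the cost of too much exploration.

**Lemma C.3.** *Consider any hyperparameters. Suppose that arm 1 is better than every other arm by at least $\Delta$. Suppose also that, with probability at least $1/2$, the first $T$ rewards of all the arms lie in $[-u,u]$, where $u\ge1$. Then*
$$R_T\ge c\,\Delta\,u^{-\nu}\min\big\{T,\ |\mathcal A|T^{1/(1+\nu)}\big\}.$$

*Proof.* Condition on such tapes. By (2), each score is symmetric about a convex combination of $0$ and the $U_k$, which lies in $[-u,u]$. The score of arm 1 is thus at most $u$ with probability at least $1/2$. Put $\ell=T^{1/(1+\nu)}$. By (4), and directly for unplayed arms, an arm with at most $\ell$ plays scores above $u$ with probability at least $c(u\ell)^{-\nu}$.

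Let $m=(|\mathcal A|-1)\ell/2$. While fewer than $m$ suboptimal plays have occurred, at least half of the suboptimal arms have at most $\ell$ plays. The next play is then suboptimal with probability at least $q=c\min\{1,|\mathcal A|(u\ell)^{-\nu}\}$.

The total number $M$ of suboptimal plays therefore satisfies both $\mathbb EM\ge qT\,\mathbb P(M<m)$ and $\mathbb EM\ge m\,\mathbb P(M\ge m)$. Hence $\mathbb EM\ge\frac12\min\{qT,m\}$. ∎

For a fixed bandit in $\mathcal M_B$ and large $T$, we may take $u=\log^2T$.

The second lemma measures the cost of too little exploration. Put
$$N=\big\lceil(Tg_T^\nu)^{2/(2+\nu)}\big\rceil,\qquad\text{so that}\qquad g_T^\nu N^{-\nu/2}\le N/T\quad\text{and}\quad N=o(T).\tag{15}$$

**Lemma C.4.** *Let arm 1 have mean $N^{-1/2}$, and let all other arms have mean zero. In Setting I, let the other arms always pay zero. For each $\eta\in(0,1]$ there is a constant $h$ such that, for large $T$,*
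$$R_T\ge\frac{T}{8\sqrt N}\,\mathbb P(\mathcal E),$$
*where $\mathcal E$ is the event that the tape of arm 1 satisfies*
$$P_n\big(X\ge D_n-h\sqrt N\big)\le\frac{\eta N}{4T}\qquad\text{for all }n\in[N,(1+\eta)N].$$

*Proof.* Let $\epsilon=h'/\sqrt N$. By (15), $\Psi(\epsilon)\le N(h'^{-2}+h'^{-\nu/(1+\nu)})$.

Consider arm 2. In Setting I it has $D_n=0$, so $\Sigma(\epsilon)=0$. In Setting II, Lemma C.2 gives $\Sigma(\epsilon)\le CN/h'^2$ with probability at least $3/4$. By Lemma C.1(2), we can fix $h'$ so that, for large $T$, arm 2 has $H(\epsilon)\le\eta N/4$ with probability at least $1/2$. This event is independent of $\mathcal E$. Put $h=3(h'+1)$, and condition on tapes for which both events hold.

Arm 1 can be played only if all scores are at most $-\epsilon$, or if its own score exceeds $-\epsilon$. By Lemma C.1(1), the first case occurs at most $\eta N/4$ times in expectation. While its count $n$ lies in $[N,(1+\eta)N]$, the second case requires
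$$X>D_n-(n+\gamma)(h'+1)/\sqrt N\ \ge\ D_n-h\sqrt N .$$
By $\mathcal E$, this also occurs at most $\eta N/4$ times in expectation.

Crossing the window takes more than $\eta N$ plays. By Markov's inequality, with probability at least $1/2$ arm 1 is played at most $2N$ times in all. At least $T/2$ rounds then incur regret $N^{-1/2}$. ∎

**Proof of the lower bound in Theorem 3.2.** Apply Lemma C.3 to the bandit in which arm 1 always pays one and the others always pay zero. This gives the lower bound $c\min\{T,|\mathcal A|T^{1/(1+\nu)}\}$, which also settles bounded $T$.

For the other term, let arm 1 pay $N^{-1/2}\pm1$ with equal probabilities, and use Lemma C.4 with $\eta=1$. Fix $z\ge2$. By the central limit theorem and Kolmogorov's inequality, the event
$$S_N\le-(z+h+3)\sqrt N,\qquad\max_{N\le n\le2N}|S_n-S_N|\le2\sqrt N$$
has probability bounded away from zero as $T\to\infty$. By negligibility and Lemma B.2, this remains true if we also require every state in $[N,2N]$ to be typical and to have $W\le Cn/\log n$.

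All these states then have $D_n-h\sqrt N\ge z\sqrt N$. By (5),
$$P_n(X\ge z\sqrt N)\le Cz^{-\nu}N^{-\nu/2}+N^{-cz^2},$$
with $c,C$ independent of $z$. For a large fixed $z$, this is at most $\frac14N^{-\nu/2}\le N/(4T)$. Hence $\mathbb P(\mathcal E)\ge c$, and
$$R_T\ge cT/\sqrt N\ge cT^{(1+\nu)/(2+\nu)} .$$
The larger of the two lower bounds has the claimed order. ∎

**Proof of the lower bound in Theorem 3.3.** We treat the three exponents in turn.

*The exponent $1/2$.* For $T\ge|\mathcal A|-1$, every policy has regret at least $\sqrt{(|\mathcal A|-1)T}/27$ on some unit-variance Gaussian bandit with means in $[0,1]$ [Lattimore and Szepesvári, 2020, Theorem 15.2]. Rescale this bandit by $s=\min\{1,\min_j\sigma_j^*\}$. An agent can turn $\mathcal N(0,s^2)$ noise into noise with law $F$ by adding an independent centered variable. The lower bound $c\sqrt T$ therefore holds on $\mathcal M(F)$.

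*The exponent $1/(1+\nu)$.* Use Lemma C.3 with $\Delta=1$ and $u=\log^2T$.

*The third exponent.* Fix $\eta\in(0,1)$ and take the bandit of Lemma C.4. Put
$$a_\eta=\frac{(1+\eta)^3}{1-\eta},\qquad x=\big(a_\eta\nu\bar\sigma^2N\log N\big)^{1/2}.$$
For large $T$, every typical state in $[N,(1+\eta)N]$ has $W+\sqrt n\le(1+\eta)^2\bar\sigma^2N$. By (5) and (15),
$$P_n(X\ge x)\le Cg_T^\nu(N\log N)^{-\nu/2}+N^{-(1+\eta)\nu/2}=o(N/T).$$
Thus $\mathcal E$ holds whenever all these states are typical and
$$S_N\le-x-(h+1+2\sqrt v)\sqrt N,\qquad\max_{N\le n\le2N}|S_n-S_N|\le2\sqrt{vN}.$$

The two displayed events are independent, and the second has probability at least $3/4$. For i.i.d. centered summands with variance $v$ and finite exponential moments, the moderate deviation principle gives $\log\mathbb P(S_N\le-x_N)\sim-x_N^2/(2vN)$ whenever $\sqrt N\ll x_N\ll N$ [Dembo and Zeitouni, 1998, Theorem 3.7.1]. The first event therefore has probability $N^{-a_\eta\nu\rho/2+o(1)}$.

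The probability of an atypical state in the window is smaller than every power of $1/N$. Lemma C.4 now gives
$$R_T\ge T\,N^{-(1+a_\eta\nu\rho)/2-o(1)}=T^{\frac{1+\nu(1-a_\eta\rho)}{2+\nu}-o(1)} .$$
Letting $\eta\to0$, so that $a_\eta\to1$, completes the proof. ∎
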